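\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pa}{P_{\mathrm{aff}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Normalization determines the sample complexity of wide neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the test error of a trained neural network depends on its normalization. The network has one hidden layer of $N$ units, its output is divided by $N^{\gamma}$ with $\gamma\in(1/2,1)$, and all its parameters are trained by unregularized gradient flow on $M$ Gaussian inputs in dimension $d$. For every smooth, bounded, non-constant activation and every even multi-index target with a nonzero quadratic component, learning begins at the sharp threshold
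$M_*=\mathrm{const}\cdot d\,N^{1-\gamma}\log(d/N^{1-\gamma})$,
with an explicit constant. Below the threshold the network fits the data and learns nothing. Above it, for single-index targets and for XOR, the network that fits the data recovers exactly the fraction $1-M_*/M$ of the quadratic component. The limiting test error is therefore monotone in $\gamma$. The sample complexity moves continuously from the kernel rate $d^2$ to the rate $d$ as the normalization approaches the mean-field one, although every individual neuron moves by a vanishing amount.
\end{abstract}

\section{Introduction}

Much of what is known about the training of neural networks comes from limits in which the number of hidden units tends to infinity. The limit depends on how the sum over the hidden units is normalized. Division by the square root of the width leads to a kernel method \cite{JGH}, and division by the width leads to the nonlinear mean-field dynamics \cite{CB,MMN,SS}. The practical question is which choice predicts better on new data, and by how much.

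This paper answers the question for a standard class of high-dimensional problems. Consider the network
\begin{equation}\label{model}
g_\theta(x)=\frac{1}{N^{\gamma}}\sum_{j=1}^N C^j\sigma(W^j\cdot x+B^j),\qquad \theta^j=(C^j,B^j,W^j)\in\R\times\R\times\R^d .
\end{equation}
Given independent samples $(x_i,y_i)_{i=1}^M$ from a law $\pi$, its training loss and test loss are
\[
L_M(\theta)=\frac1{2M}\sum_{i=1}^M\big(y_i-g_\theta(x_i)\big)^2,\qquad L(\theta)=\frac12\E_\pi\big(y-g_\theta(x)\big)^2 .
\]
All parameters are trained together by the gradient flow
\begin{equation}\label{flow}
\frac{d\theta_t}{dt}=-N^{2\gamma-1}\nabla L_M(\theta_t).
\end{equation}
The prefactor only fixes the unit of time. One unit corresponds to $N$ steps of stochastic gradient descent with the learning rate $N^{2\gamma-2}$ of \cite{SY,YS}.

The family $\gamma\in[1/2,1]$ was studied by Spiliopoulos and Yu \cite{SY} for one hidden layer and by Yu and Spiliopoulos \cite{YS} for deep networks. Their experiments show that test accuracy increases with the exponent of the outer layer, and that this exponent matters more than the others. Their theorems expand the output on a fixed training set and show that its variance is of order $N^{1-2\gamma}$. These theorems do not address the test error. Moreover, for fixed $d$ and $M$, every $\gamma\in(1/2,1)$ has the same kernel limit, and for this reason the whole range is usually classified as lazy \cite{COB,YH}.

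We let $d$ and $M$ grow with $N$, and find that $\gamma$ then affects the trained network at leading order. Suppose for example that $y$ is a centered, noisy, even function of one unknown projection of $x$, and let $y_{(2)}(x)$ be its component of Hermite degree two. Informally, our main result says that once \eqref{flow} has driven the training loss close to zero,
\begin{equation}\label{informal}
g_{\theta_t}(x)\approx\Big(1-\frac{M_*}{M}\Big)_+y_{(2)}(x)\quad\text{for a new input }x,\qquad M_*=\mathrm{const}\cdot d\,N^{1-\gamma}\log\frac{d}{N^{1-\gamma}} .
\end{equation}
We also obtain the whole time course of the training and test errors from an explicit ordinary differential equation.

The heuristic reason for \eqref{informal} is a race between two processes. The high-degree part of the tangent kernel acts on the training set as a multiple of the identity, and it memorizes the labels in a time of order $M/d$. Until that has happened, the residual amplifies the component of the weights along the hidden direction at an exponential rate of order $N^{\gamma-1}$. This component starts at size $d^{-1/2}$ and shows in the output when it reaches size $N^{(\gamma-1)/2}$. The threshold $M_*$ is the sample size at which amplification just keeps up with memorization.

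Earlier results describe the two ends of this picture. When the output scale is large enough, the network follows its linearization \cite{COB,BMR,BL}. For $d\ll M\ll d^2$, rotation-invariant kernels and linearized networks learn only the affine part of the target \cite{GMMM,MZ}. The fact that the high-degree part of the kernel acts as a ridge penalty is due to \cite{EK,GMMM,MZ}. At the other end, sample sizes below those of kernel methods have been obtained by layer-wise training \cite{DLS}, and by joint training for particular targets and activations \cite{Gla,Mah}. For the mean-field flow with general activations, convergence to a global minimizer is proved in \cite{CB,PPP} under the hypothesis that the flow converges.

Between the two ends, \cite{BaiLee,NBL} use the quadratic term of the network's Taylor expansion to beat the kernel, with the help of randomization or specially designed regularizers. The effect of scale on implicit bias is known exactly for diagonal linear networks \cite{Wood}, and \cite{ZG} obtain benign overfitting in a linear model with one lazy and one non-lazy part. For nonlinear networks, the competition between memorization and feature learning has been studied by experiments and by methods of statistical physics \cite{Gei,Ata,Kum,MU}. To our knowledge, \eqref{informal} is the first rigorous formula for the test error of a nonlinear network, trained by plain gradient flow to fit its data, as a function of the normalization and across the transition out of the kernel regime.

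The proof compares \eqref{flow} with an auxiliary network that cannot see the relevant coordinates, and whose trajectory is independent of their signs. This is a variant of the random-sign sequences that Chen, Chi, Fan and Ma \cite{CCFM} introduced for phase retrieval. A second observation removes the need for leave-one-out estimates. The trivial bound $|g_\theta|=O(N^{1-\gamma})$ limits the curvature created by atypical samples to the order of the memorization rate, and curvature of that order does no harm on the time scale of memorization.

Section \ref{S:Main} gives the assumptions and the two main theorems. Section \ref{S:Examples} works out their consequences, and Section \ref{S:Concl} concludes and states what remains open. Appendix \ref{A:apriori} contains a-priori bounds and Appendix \ref{A:stab} a stability estimate. Theorems \ref{T:dyn} and \ref{T:thr} are proved in Appendices \ref{A:dyn} and \ref{A:thr}.

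\section{Assumptions and main results}\label{S:Main}

All limits are taken as $d\to\infty$. The numbers $N$, $M$ and $\gamma$ may depend on $d$. The activation, the integer $p$ and the laws of $(\xi,y)$ and $C_0^j$ below do not.

\begin{assumption}\label{ass1}
\begin{enumerate}
\item The activation $\sigma$ is not constant and belongs to $C_b^3(\R)$, that is, it is bounded with three bounded continuous derivatives.
\item Under $\pi$, the input $x=(\xi,\bar x)\in\R^p\times\R^{d-p}$ is standard Gaussian, and $(\xi,y)$ is independent of $\bar x$. The label $y$ is centered and has finite moments of all orders. The pairs $(\xi,y)$ and $(-\xi,y)$ have the same law, and $\Lambda=\E[y\,\xi\xi^{\top}]$ is not zero.
\item The initial parameters are independent of each other and of the data. We take $W_0^j\sim\mathcal N(0,I_d/d)$ and $B_0^j\sim\mathcal N(0,1)$. The $C_0^j$ have a common symmetric, compactly supported law that is not concentrated at zero.
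\end{enumerate}
\end{assumption}

The initialization and the flow are rotation invariant. Placing the relevant directions in the first $p$ coordinates is therefore only a choice of notation, and the algorithm does not know them.

\begin{assumption}\label{ass2}
For some fixed $a_0>0$,
\[
d^{a_0}\le N^{1-\gamma}\le d^{1-a_0},\qquad N^{2\gamma-1}\ge d^{a_0},\qquad M\ge d^{1+a_0},\qquad M,N\le d^{1/a_0}.
\]
\end{assumption}

For instance, if $N\asymp d^{\varkappa}$ with $0<\varkappa\le2$, then every fixed $\gamma\in(1/2,1)$ is allowed.

The activation enters the threshold through two constants. Let $G$ be a standard Gaussian variable and put $\hat\sigma(b)=\E\sigma(G+b)$ and $s_j=C_0^j\hat\sigma''(B_0^j)$. Let $s$ denote a copy of $s_j$, and define
\[
\bar s=\operatorname{ess\,sup}|s|,\qquad \kappa=\E\big[(C_0^1)^2\big(\sigma'(G+B_0^1)-\hat\sigma'(B_0^1)\big)^2\big].
\]
Both are positive, because $\sigma$ and $\hat\sigma$ are bounded and non-constant, and hence not affine. We write $\norm{\cdot}$ for the operator norm of a matrix and set
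\begin{equation}\label{params}
\lambda=\norm\Lambda,\qquad \alpha=N^{1-\gamma},\qquad \delta=\frac{\alpha}{d},\qquad \nu=\frac{\kappa\,\alpha d}{M},\qquad M_*=\frac{\kappa}{2\bar s\lambda}\,d\,\alpha\log\frac d\alpha .
\end{equation}
For a symmetric $p\times p$ matrix $S$ let $q_S(x)=\frac12(\xi^\top S\xi-\tr S)$. The quadratic component of the target is $q_\Lambda$.

We measure time by $\tau=t/\alpha$. Let the symmetric $p\times p$ matrices $\Theta,F,R$ solve
\begin{equation}\label{ode}
\frac{d\Theta}{d\tau}=R,\qquad R=\Lambda-\nu\Theta-F,\qquad F=\delta\,\E\big[s\,e^{2s\Theta}\big],\qquad\Theta(0)=0 .
\end{equation}
In an eigenbasis of $\Lambda$ these are $p$ independent scalar equations. Define
\begin{equation}\label{rho}
\rho(\tau)=e^{-\nu\tau}(y-q_\Lambda)+q_{R(\tau)},\qquad m(\tau)=\sqrt\delta\,\exp\Big(\bar s\int_0^\tau\norm{R}\Big).
\end{equation}
Finally, $\norm{\cdot}_\pi$ is the norm of $L^2(\pi)$, and $\norm{a}_M^2=\frac1M\sum_ia_i^2$. A function of $(x,y)$ is identified with the vector of its values on the training set when needed.

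The first theorem describes the network on new inputs and on the training set.

\begin{theorem}\label{T:dyn}
Let Assumptions \ref{ass1} and \ref{ass2} hold. There is $\chi>0$ such that, with
\[
T=\min\{d^{\chi},\ \chi\nu^{-1}\log d\},
\]
the following holds with probability at least $1-d^{-D}$, for every fixed $D$ and all large $d$. For all $\tau\in[0,T]$ with $m(\tau)\le d^{\chi}$,
\begin{equation}\label{main}
\norm{g_{\theta_{\alpha\tau}}-q_{F(\tau)}}_\pi+\norm{y-g_{\theta_{\alpha\tau}}-\rho(\tau)}_M+\max_{j\le N}|\theta^j_{\alpha\tau}-\theta_0^j|\le d^{-\chi}.
\end{equation}
\end{theorem}

The restriction on $m$ holds automatically on all of $[0,T]$ in cases 1 and 3 of the next theorem, which identifies the threshold and the test loss.

\begin{theorem}\label{T:thr}
In the setting of Theorem \ref{T:dyn}, suppose that $M_*/M\to\beta\in[0,\infty]$. The following statements hold in probability.
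\begin{enumerate}
\item If $\beta\ge1$, the network fits the data and learns nothing:
\[
L_M(\theta_{\alpha T})=O(d^{-2\chi}),\qquad \sup_{t\le\alpha T}\norm{g_{\theta_t}}_\pi\to0,\qquad \sup_{t\le \alpha T}\Big|L(\theta_t)-\frac12\E y^2\Big|\to0 .
\]
\item If $\beta<1$, there is a deterministic time $t_1\le\alpha T$, of order $N^{1-\gamma}\log d$, at which
\[
L(\theta_{t_1})\le\frac12\E y^2-\frac{\lambda^2}4(1-\beta^2)+o(1).
\]
\item Suppose that all nonzero eigenvalues of $\Lambda$ have the same modulus, as they do when $p=1$. Then for every $\beta\in[0,\infty]$,
\begin{equation}\label{final}
\norm{g_{\theta_{\alpha T}}-(1-\beta)_+q_\Lambda}_\pi\to0,\qquad L(\theta_{\alpha T})\to\frac12\E y^2-\frac{\tr\Lambda^2}{4}\,(1-\beta^2)_+ .
\end{equation}
If $\beta>0$, then also $L_M(\theta_{\alpha T})=O(d^{-2\chi})$.
\end{enumerate}
\end{theorem}

\begin{remark}
The function $\alpha\log(d/\alpha)$ is increasing for $\alpha<d/e$. Hence $M_*$ is strictly decreasing in $\gamma$ for fixed $d$ and $N$. The test loss in \eqref{final} is therefore nonincreasing in $\gamma$, and strictly decreasing where $0<\beta<1$.
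\end{remark}

\begin{remark}
In case 3, the matrix $(1-\beta)_+\Lambda$ minimizes $\frac12\norm{\Lambda-S}_{\HS}^2+\beta\lambda\norm S_{\mathrm{nuc}}$ over symmetric $S$. The flow has no penalty, yet its ability to memorize acts as a nuclear-norm penalty whose strength is set by the normalization.
\end{remark}

\section{Consequences and examples}\label{S:Examples}

\subsection{A critical normalization}

Let $N\sim d^\varkappa$ and $M\sim d^\mu$, where $0<\varkappa\le2$ and $1<\mu<1+\varkappa/2$, and consider a target as in case 3. Put
\[
\gamma_*=1-\frac{\mu-1}{\varkappa}\in\Big(\frac12,1\Big).
\]
For fixed $\gamma\in(1/2,\gamma_*)$ we have $\beta=\infty$, and the network does no better than the zero predictor. For fixed $\gamma\in(\gamma_*,1)$ we have $\beta=0$, and it learns all of $q_\Lambda$. The transition takes place in the window $\gamma=\gamma_*+(\log\log d+h)/\log N$, $h\in\R$, in which \eqref{final} holds with
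\[
\beta=\frac{\kappa(2-\mu)}{2\bar s\lambda}\,e^{-h}.
\]
When $N\sim d^2$, the threshold is of order $d^{3-2\gamma}\log d$. Its exponent covers the whole interval between the kernel value $2$ and the value $1$, which is the order of the number of unknown parameters in the target.

\subsection{Phase retrieval and XOR}

For noisy phase retrieval, $y=\xi_1^2-1+\text{noise}$ with independent centered noise, we have $\lambda=2$ and $q_\Lambda=\E[y\mid x]$. The excess of the test loss over the Bayes risk tends to $\min\{\beta,1\}^2$.

For XOR, $y=\operatorname{sign}(\xi_1\xi_2)$, the eigenvalues of $\Lambda$ are $\pm2/\pi$. The trained network converges in mean square to $(1-\beta)_+\frac2\pi\xi_1\xi_2$. Its test accuracy therefore tends to one as soon as $M\ge(1+\epsilon)M_*$ for some $\epsilon>0$. Both examples apply to $\tanh$ and to the logistic sigmoid.

\subsection{Bias and variance}

The variance term $N^{1-2\gamma}$ of \cite{SY,YS} tends to zero under Assumption \ref{ass2}, and the limits in Theorem \ref{T:thr} are deterministic. In this regime the advantage of a larger $\gamma$ is a reduction in bias, and it is of order one.

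\section{Conclusions}\label{S:Concl}

For the class of problems studied here, the improvement of test performance with $\gamma$ that was observed in \cite{SY,YS} is a theorem, and its size is given by \eqref{final}. The normalizations between $1/2$ and $1$ share one limit when the data are fixed. In high dimension each of them has its own sample complexity.

The results have definite limits. They concern one hidden layer, Gaussian inputs and even targets, and they approach the endpoints $\gamma=1/2$ and $\gamma=1$ without including them. For $\beta>0$ they follow the flow until the training loss is polynomially small, but not to $t=\infty$. For $\beta=0$ they may stop before the data are fitted. Components of degree higher than two are not learned on this horizon. When $\beta<1$ and the nonzero eigenvalues of $\Lambda$ have different moduli, we follow the flow only until shortly after the leading one is learned. Equation \eqref{ode} suggests that every eigenvalue is eventually soft-thresholded at the level $\beta\lambda$, but we have not proved this.

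\appendix

\section{A-priori Bounds}\label{A:apriori}

\subsection{Notation and conventions}

After a rotation of $\xi$ we may assume that $\Lambda$ is diagonal. From now on $\theta=\theta(\tau)$ stands for $\theta_{\alpha\tau}$, and a dot denotes $d/d\tau$. A single neuron is written $\omega=(c,b,w)$ with $w=(u,z)\in\R^p\times\R^{d-p}$, and $\phi(\omega,x)=c\,\sigma(w\cdot x+b)$. In particular $W_0^j=(u_0^j,z_0^j)$. The projection $P_0$ sets $u$ to zero, and $\vartheta_0=P_0\theta_0$. Vectors in $\R^p$ and $p\times p$ matrices are embedded in the $u$-block of a neuron.

The letter $K$ denotes constants that may change from line to line and do not depend on $d$ or $\chi$. Let
\[
\Omega=\{\omega:\ |c|\le\operatorname{ess\,sup}|C_0^1|+1,\ |b|\le d,\ |w|\le3\}.
\]
For a direction $v=(v_c,v_b,v_w)$ put $\ell_v(x)=v_b+v_w\cdot x$. For $\omega\in\Omega$ and $k\le3$,
\begin{equation}\label{Dphi}
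|D^k\phi(\omega,x)[v_1,\dots,v_k]|\le K\prod_{l\le k}\big(|v_{l,c}|+|\ell_{v_l}(x)|\big).
\end{equation}
If all neurons lie in $\Omega$, then $|g_\theta|\le K\alpha$.

The full parameter space carries the norm $\norm v^2=\frac\alpha N\sum_j|v^j|^2$. For $a\in\R^M$ define $V_a(\omega)=\frac1M\sum_ia_i\phi(\omega,x_i)$. Since $g_\theta=\frac\alpha N\sum_j\phi(\theta^j,\cdot)$, the flow \eqref{flow} becomes
\begin{equation}\label{flow2}
\dot\theta^j=\nabla V_r(\theta^j),\qquad r=y-g_\theta,
\end{equation}
and $\norm r_M$ is nonincreasing. For every $a$ and $v$,
\begin{equation}\label{adjoint}
\ip{a,Dg_\theta v}_M=\frac\alpha N\sum_j\nabla V_a(\theta^j)\cdot v^j .
\end{equation}

Put $\varepsilon=d^{-a_0/2}$, $\eta=\sqrt\varepsilon$ and $\Gamma=d^\chi$. By Assumption \ref{ass2}, each of
\[
\alpha^{-1/2},\quad \sqrt{\alpha/d},\quad \alpha/\sqrt N,\quad \sqrt{d/M}
\]
is at most $\varepsilon$. Random statements are understood to hold with probability at least $1-d^{-D}$, for every $D$ and large $d$. We write $X\lesssim Y$ if $X\le\Gamma^KY$ in this sense. This absorbs constants and powers of $\log d$. Only finitely many exponents $K$ occur, and none depends on $\chi$. We take $\chi$ so small that $\Gamma^K\le\eta^{1/8}$ for all of them.

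Let $I$ be the interval of $\tau\in[0,T]$ with $m(\tau)\le\Gamma$. Then
\begin{equation}\label{scales}
\sqrt\delta\le m\lesssim1\ \text{ on }I,\qquad T\lesssim1,\qquad e^{\nu T}\le\Gamma,\qquad 1+\nu\lesssim1/T,\qquad T\sqrt{d/M}\lesssim\alpha^{-1/2}.
\end{equation}
All bounds below are uniform in the indices $i,j$ and in $\tau\in I$. When a bound is proved for fixed $\tau$, uniformity follows from a union bound over a grid. Indeed, the neurons involved stay in $\Omega$, so the quantities are Lipschitz in $\tau$ with a constant polynomial in $d$.

We often use the Marcinkiewicz--Zygmund inequality: independent centered variables $X_k$ in a Hilbert space satisfy $\norm{\sum X_k}_{L^n}\le K_n(\sum\norm{X_k}_{L^n}^2)^{1/2}$ for $n\ge2$. With Markov's inequality it gives
\begin{equation}\label{MZ}
\Big|\sum_kX_k\Big|\lesssim\Big(\sum_kb_k^2\Big)^{1/2}\qquad\text{if }\norm{X_k}_{L^n}\le K_nb_k\text{ for all }n .
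\end{equation}
Let $\varrho(\tau)=\int_0^\tau\rho$. The entries of $\rho(\tau)$ are independent and centered, have bounded moments by Lemma \ref{L:ode} below, and are independent of $(\bar x_i)_i$ and $\theta_0$. Let $\mathcal T$ be a linear map from Euclidean $\R^M$ into a Hilbert space that depends only on $(\bar x_i)_i$ and $\theta_0$. Then \eqref{MZ} gives
\begin{equation}\label{HS}
|\mathcal T\rho|\lesssim\norm{\mathcal T}_{\HS},\qquad|\mathcal T\varrho|\lesssim T\norm{\mathcal T}_{\HS}.
\end{equation}

\subsection{The limit equation}

Let $\Theta_*=\log(1/\delta)/(2\bar s)$. It is of order $\log d$, and $\nu\Theta_*=\lambda M_*/M$.

\begin{lemma}\label{L:ode}
The matrices $\Theta,F,R$ are diagonal, and their entries are odd functions of the corresponding eigenvalue $\lambda_l$ of $\Lambda$. If $\lambda_l\ge0$, then $R_l$ is nonincreasing and
\[
0\le R_l\le\lambda_le^{-\nu\tau},\qquad0\le F_l\le\lambda_l,\qquad0\le\Theta_l\le(1+o(1))\Theta_* .
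\]
Along any sequence of times on which $F_l$ stays away from zero, $\Theta_l/\Theta_*\to1$. On $I$ we have $\norm{\dot F}\lesssim1$ and $\norm{\dot R}\lesssim1/T$. Finally,
\begin{equation}\label{rhoid}
\nu\varrho=y-q_F-\rho .
\end{equation}
\end{lemma}

\begin{proof}
Since $s$ is symmetric, $\Psi(h)=\E[se^{2sh}]=\E[s\sinh(2sh)]$ is odd and increasing, and $h^{-1}\log\Psi(h)\to2\bar s$ as $h\to\infty$. We have $\dot R_l=-(\nu+\delta\Psi'(\Theta_l))R_l$ and $R_l(0)=\lambda_l$. This gives the claims on $R_l$, and then $\Theta_l\ge0$ and $0\le F_l=\lambda_l-\nu\Theta_l-R_l\le\lambda_l$. The claims on $\Theta_l$ follow from $F_l=\delta\Psi(\Theta_l)$. Next, $|\dot F_l|=\delta\Psi'(\Theta_l)|R_l|\le2\bar s^2m^2\lambda$ and $\dot R=-\nu R-\dot F$. Integrating \eqref{rho} gives $\nu\varrho=(1-e^{-\nu\tau})(y-q_\Lambda)+q_{\nu\Theta}$, which is \eqref{rhoid}.
\end{proof}

\subsection{The data and the potential}

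The extreme singular values of a $k\times n$ standard Gaussian matrix with $k\ge n$ lie within $\sqrt n+h$ of $\sqrt k$, with probability at least $1-2e^{-h^2/2}$ \cite{Ver}. This fact, Gaussian tail bounds and the moment assumption give
\begin{equation}\label{sizes}
\begin{gathered}
|y_i|+|\xi_i|+|B_0^j|+|z_0^j\cdot\bar x_i|\lesssim1,\qquad|\bar x_i\cdot\bar x_k-d\,1_{i=k}|\lesssim\sqrt d,\\
|u_0^j|+\big||z_0^j|-1\big|\lesssim d^{-1/2},\qquad\Big\lVert\frac1N\sum_jz_0^j\otimes z_0^j\Big\rVert\le K\Big(\frac1d+\frac1N\Big).
\end{gathered}
\end{equation}
Write $\norm a_{M,1}=\frac1M\sum_i|a_i|$ and $\norm a_\infty=\max_i|a_i|$.

\begin{lemma}\label{L:aff}
For all affine functions $\ell$ and all $a\in\R^M$, we have $\frac12\norm\ell_\pi\le\norm\ell_M\le2\norm\ell_\pi$ and
\[
\frac1M\sum_i|a_i|\,\ell(x_i)^2\le K\Big(\frac dM\norm a_\infty+\norm a_M\log d\Big)\norm\ell_\pi^2,\qquad\norm\ell_\pi\lesssim\norm\ell_{M,1}.
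\]
\end{lemma}

\begin{proof}
Let $\norm\ell_\pi=1$. The first claim follows from the singular value bound and $|\frac1M\sum_i x_i|\lesssim\varepsilon$. The same bound, with a union bound over subsets $S\subset\{1,\dots,M\}$, gives $\sum_{i\in S}\ell(x_i)^2\le K(d+|S|\log M)$ for all $S$ and $\ell$. Apply this to $S=\{i:|a_i|>h\}$ and integrate over $h\in[0,\norm a_\infty]$ to obtain the second claim.

For the third, take $a_i=1\{|\ell(x_i)|>\Gamma\}$, so that $\norm a_M\le2/\Gamma$. The second claim gives $\frac14\le\norm\ell_M^2\le o(1)+\Gamma\norm\ell_{M,1}$.
\end{proof}

\begin{lemma}\label{L:pot}
For all $\omega\in\Omega$ and $a\in\R^M$,
\begin{equation}\label{Va}
|\nabla V_a|\le K\norm a_M,\qquad\norm{\nabla\nabla_uV_a}\lesssim\norm a_M,\qquad\norm{\nabla^2V_a}\le K\Big(\frac dM\norm a_\infty+\norm a_M\log d\Big).
\end{equation}
For all $\omega\in\Omega$ and all $j$,
\begin{equation}\label{Vrho}
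|\nabla V_\rho(\omega)|\lesssim\sqrt{d/M}+|u|,\qquad\norm{\nabla^2V_\rho(\omega)-s_jR}\lesssim\varepsilon+|\omega-\theta_0^j| .
\end{equation}
If $u=0$, then also $\norm{P_0\nabla^2V_\rho(\omega)P_0}\lesssim\varepsilon$.
\end{lemma}

\begin{proof}
The bounds \eqref{Va} follow from \eqref{Dphi}, Lemma \ref{L:aff}, the Cauchy--Schwarz inequality and $|\xi_i|\lesssim1$.

Let $\bar V(\omega)=\E_\pi[\rho\,\phi(\omega,x)]$. We first show that $\sup_\Omega\norm{\nabla^kV_\rho-\nabla^k\bar V}\lesssim\sqrt{d/M}$ for $k=1,2$, by the covering argument of \cite{MBM}. The function $\rho$ is a combination of $y$ and the $\xi_l^2-1$ with bounded coefficients, so it is enough to treat each of these. Truncate it at level $\Gamma$. This leaves its values on the data unchanged and changes the expectations by less than any power of $d$. For fixed $\omega$ and a fixed unit direction, the summands are then sub-exponential with norm at most $K\Gamma$, by \eqref{Dphi}. By Bernstein's inequality the deviation is at most $K\Gamma(\sqrt{n/M}+n/M)$ with probability at least $1-2e^{-n}$. Take $n=Kd\log d$, and use a union bound over a $\frac14$-net of directions and a net of $\Omega$ with mesh $d^{-2}M^{-1}$. Between net points use \eqref{Dphi}.

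It remains to study $\bar V$. Its derivatives up to order three are bounded on $\Omega$, by \eqref{Dphi}. We have $\E\rho=0$, $\E[\rho\xi]=0$ by evenness, and $\E[\rho\,\xi\xi^\top]=R$. Also $(\xi,\rho)$ is independent of $\bar x$. At a point with $u=0$, the gradient of $\bar V$ therefore vanishes. So does the Hessian, except for its $uu$-block, which equals $c\,\E\sigma''(|z|G+b)\,R$. At $\vartheta_0^j$ this block is within $K\big||z_0^j|-1\big|$ of $s_jR$. The claims now follow from \eqref{sizes}.
\end{proof}

\section{A Stability Estimate}\label{A:stab}

The next lemma is used twice: for a network without the relevant coordinates, and for the full network.

\begin{lemma}\label{L:stab}
Let $(P,\mathsf m)$ be either $(P_0,1)$ or $(\mathrm{Id},m)$. Let $Y(\tau),\bar r(\tau)\in\R^M$ be continuous, with entries bounded by $K\alpha$. Suppose that two paths $\theta,\bar\theta$ in the range of $P$ start at $P\theta_0$ and satisfy, on $I$,
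\[
\dot\theta^j=P\nabla V_r(\theta^j),\quad r=Y-g_\theta,\qquad\qquad\dot{\bar\theta}^j=P\nabla V_{\bar r}(\bar\theta^j)+e^j,\quad\bar r=Y-g_{\bar\theta}+e'.
\]
Suppose also that
\[
\max_j|\bar\theta^j-\theta_0^j|\lesssim\eta,\qquad\int_I\Big(\norm{\bar r-\rho}_M^2+\frac{\norm{e'}_M^2+\alpha\max_j|e^j|^2}{\mathsf m^2}\Big)\lesssim T\eta^2 .
\]
Then
\[
\max_j|\theta^j-\bar\theta^j|\lesssim\eta,\qquad\sup_I\norm{\theta-\bar\theta}^2+\int_I\norm{r-\bar r}_M^2\lesssim T\eta^2 .
\]
\end{lemma}

\begin{proof}
Put $\Delta=\theta-\bar\theta$ and $\zeta=r-\bar r$. Let $I'$ be the largest initial part of $I$ on which
\begin{equation}\label{boot}
\max_j|\Delta^j|\le\sqrt\eta,\qquad\int_0^\tau\norm\zeta_M\le\sqrt\eta .
\end{equation}
On $I'$ all segments $[\bar\theta^j,\theta^j]$ lie in $\Omega$, so $\norm r_\infty\le K\alpha$.

\emph{Curvature.} Let $a$ be a convex combination of $r$ and $\bar r$. Then $\frac dM\norm{a-\rho}_\infty\le K\nu$. Write $V_a=V_\rho+V_{a-\rho}$ and apply Lemma \ref{L:pot}. On all the segments,
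\[
\norm{P\nabla^2V_aP}\le h:=\frac{\dot{\mathsf m}}{\mathsf m}+K\nu+\Gamma^K\big(\sqrt\eta+\norm{\bar r-\rho}_M+\norm\zeta_M\big).
\]
Here we used $\norm{s_jR}\le\bar s\norm R=\dot m/m$. The integral of the last term over $I'$ is $\lesssim\sqrt\eta$, and hence at most one. Also $e^{K\nu T}\le\Gamma^K$. The function $E(\tau)=\mathsf m(0)\exp\int_0^\tau h$ therefore satisfies
\begin{equation}\label{Ebound}
\mathsf m\le E\lesssim\mathsf m\lesssim1 .
\end{equation}

\emph{Mean square estimate.} By \eqref{adjoint},
\[
\frac12\frac d{d\tau}\norm\Delta^2=\ip{r,Dg_\theta\Delta}_M-\ip{\bar r,Dg_{\bar\theta}\Delta}_M-\ip{e,\Delta}.
\]
Let $\varphi(\iota)=g_{\bar\theta+\iota\Delta}$, so that $\varphi(1)-\varphi(0)=-\zeta-e'$. Taylor's formula gives
\[
Dg_\theta\Delta=-\zeta-e'+\int_0^1\iota\,\varphi''\,d\iota,\qquad Dg_{\bar\theta}\Delta=-\zeta-e'-\int_0^1(1-\iota)\varphi''\,d\iota .
\]
Hence
\[
\frac12\frac d{d\tau}\norm\Delta^2=-\norm\zeta_M^2-\ip{\zeta,e'}_M+\int_0^1\ip{\iota r+(1-\iota)\bar r,\varphi''(\iota)}_M\,d\iota-\ip{e,\Delta}.
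\]
The integrand is at most $h\norm\Delta^2$, so
\[
\frac d{d\tau}\norm\Delta^2+\norm\zeta_M^2\le2h\norm\Delta^2+\norm{e'}_M^2+2\norm e\norm\Delta .
\]
Divide by $E^2$ and integrate. With $X=\sup_{I'}\norm\Delta/E$, both $X^2$ and $\int_{I'}\norm\zeta_M^2/E^2$ are at most
\[
\int_I\frac{\norm{e'}_M^2}{\mathsf m^2}+2X\int_I\frac{\norm e}{\mathsf m}\lesssim T\eta^2+XT\eta .
\]
Since $T\lesssim1$, this and \eqref{Ebound} give $\sup_{I'}\norm\Delta^2+\int_{I'}\norm\zeta_M^2\lesssim T\eta^2$.

\emph{Individual neurons.} We have
\[
\dot\Delta^j=P\nabla V_\zeta(\theta^j)+P\big(\nabla V_{\bar r}(\theta^j)-\nabla V_{\bar r}(\bar\theta^j)\big)-e^j .
\]
Thus $|\dot\Delta^j|\le h|\Delta^j|+K\norm\zeta_M+|e^j|$, and Gronwall's inequality gives
\[
|\Delta^j|\le E\int_{I'}\frac{K\norm\zeta_M+|e^j|}{E}\lesssim\eta .
\]
Both quantities in \eqref{boot} are now $\lesssim\eta$ on $I'$, so both inequalities are strict there. By continuity $I'=I$.
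\end{proof}

\section{Proof of Theorem \ref{T:dyn}}\label{A:dyn}

\subsection{The Kernel at Initialization}

Let $J_0=Dg_{\vartheta_0}$ and $J=J_0P_0$. Regard $J$ as a map into $(\R^M,\norm\cdot_M)$. Its adjoint is $(J^*a)^j=P_0\nabla V_a(\vartheta_0^j)$. With $\sigma_{ji}=\sigma(z_0^j\cdot\bar x_i+B_0^j)$, and $\sigma'_{ji}$ defined likewise, the matrix $A=JJ^*$ has entries
\[
A_{ik}=\frac\alpha{MN}\sum_j\Big[\sigma_{ji}\sigma_{jk}+(C_0^j)^2\sigma'_{ji}\sigma'_{jk}(1+\bar x_i\cdot\bar x_k)\Big].
\]
Let $\Pi$ be the spectral projector of $A$ for the interval $[\nu-\eta/T,\nu+\eta/T]$. It depends only on $(\bar x_i)_i$ and $\vartheta_0$, and it does not depend on the signs of the $C_0^j$. The next lemma is an elementary, averaged form of the kernel approximations in \cite{EK,MZ}.

\begin{lemma}\label{L:spec}
We have $\norm{\Pi\rho-\rho}_M\lesssim\eta$, $\norm{\Pi\rho}_\infty\lesssim1$ and $\norm{A\Pi\varrho-\nu\varrho}_M\lesssim\eta$.
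\end{lemma}

\begin{proof}
Write $\sigma'_{ji}=\hat\sigma'(B_0^j)+\psi_{ji}$ in the coefficient of $\bar x_i\cdot\bar x_k$. The terms that contain $\hat\sigma'$ form a symmetric matrix with entries $(b_i+b_k)\,\bar x_i\cdot\bar x_k$ for some numbers $b_i$. Its rank is at most $2d$. The remaining matrix is
\[
A'_{ik}=\frac\alpha M\Big[\bar x_i\cdot\bar x_k\ \frac1N\sum_j(C_0^j)^2\psi_{ji}\psi_{jk}+O(1)\Big].
\]
Given the data, the average has bounded independent summands. For $i\ne k$, the pair $(z_0^j\cdot\bar x_i,z_0^j\cdot\bar x_k)$ is Gaussian, and by \eqref{sizes} its covariance differs from the identity by $\lesssim d^{-1/2}$. Since $\sigma'$ is bounded and Lipschitz, \eqref{MZ} shows that the average differs from $\kappa1_{i=k}$ by $\lesssim d^{-1/2}+N^{-1/2}$. Therefore
\[
\frac1M\norm{A'-\nu\,\mathrm{Id}}_{\HS}^2\lesssim\nu^2\varepsilon^2+\frac{\alpha^2}M\Big(1+\frac dN\Big)=\nu^2\varepsilon^2+\frac\nu\kappa\Big(\frac\alpha d+\frac\alpha N\Big)\lesssim\frac{\varepsilon^2}{T^2}.
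\]
So the number of eigenvalues of $A'$ farther than $\eta/T$ from $\nu$ is $\lesssim\varepsilon M$. By interlacing, $A$ has at most $2d$ more. Hence $\operatorname{rank}(\mathrm{Id}-\Pi)\lesssim\eta^2M$.

Applying \eqref{HS} to $\mathrm{Id}-\Pi$ and to the rows of $\Pi$ gives the first two claims, and also $\norm{\Pi\varrho-\varrho}_M\lesssim T\eta$. Finally,
\[
\norm{A\Pi\varrho-\nu\varrho}_M\le\frac\eta T\norm\varrho_M+\nu\norm{\Pi\varrho-\varrho}_M\lesssim\eta. \qedhere
\]
\end{proof}

The following lemma passes from the training set to new inputs. Let $\Pa$ be the orthogonal projection in $L^2(\pi)$ onto affine functions of $x$.

\begin{lemma}\label{L:test}
For all $v$,
\[
\norm{(\mathrm{Id}-\Pa)J_0v}_\pi\le K\varepsilon\norm v,\qquad\norm{J_0v}_\pi\lesssim\norm{J_0v}_{M,1}+T^{-1/2}\norm v .
\]
\end{lemma}

\begin{proof}
Let $f=J_0v=\frac\alpha N\sum_j[v_c^j\sigma+C_0^j\sigma'\ell_{v^j}]$, where $\sigma$ and $\sigma'$ are evaluated at $z_0^j\cdot\bar x+B_0^j$. Its Hessian in $x$ is the symmetric part of $\frac\alpha N\sum_j(0,z_0^j)\otimes k^j(x)$, where
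\[
k^j=(v_c^j\sigma''+C_0^j\sigma'''\ell_{v^j})(0,z_0^j)+2C_0^j\sigma''v_w^j,\qquad\E_\pi|k^j|^2\le K|v^j|^2 .
\]
By the Hermite expansion and the last bound in \eqref{sizes},
\[
\norm{f-\Pa f}_\pi^2\le\E_\pi\norm{\nabla^2f}_{\HS}^2\le K\alpha^2\Big(\frac1d+\frac1N\Big)\frac1N\sum_j|v^j|^2\le K\varepsilon^2\norm v^2 .
\]
This is the first claim.

Write $(f-\Pa f)(x)=\ip{\Phi(x),v}$. We have just shown that $\norm{\E_\pi\Phi\otimes\Phi}\le K\varepsilon^2$. Both $\nabla\phi(\vartheta_0^j,x)$ and its affine projection are bounded by $K(1+|x|)$, so $\norm{\Phi(x)}^2\le K\alpha d$ when $|x|^2\le2d$. The matrix Chernoff inequality \cite{Tro} states that a sum $S$ of independent positive semidefinite $n\times n$ matrices, each of norm at most $b$, satisfies $\mathbb P(\norm S\ge h)\le n2^{-h/b}$ for $h\ge6\norm{\E S}$. Apply it conditionally on $\theta_0$ to the matrices $\frac1M\Phi(x_i)\otimes\Phi(x_i)1\{|x_i|^2\le2d\}$. By \eqref{sizes} all the indicators equal one. We obtain
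\[
\norm{f-\Pa f}_M^2\lesssim\Big(\varepsilon^2+\frac{\alpha d}M\Big)\norm v^2\lesssim\frac{\norm v^2}T .
\]
By Lemma \ref{L:aff}, $\norm{\Pa f}_\pi\lesssim\norm f_{M,1}+\norm{f-\Pa f}_M$. The second claim follows.
\end{proof}

\subsection{The Network Without the Relevant Coordinates}

Define the time-dependent labels $Y=y-\frac12\xi^\top F\xi$, and let $\tilde\vartheta$ solve
\begin{equation}\label{null}
\dot{\tilde\vartheta}^j=P_0\nabla V_{\tilde r}(\tilde\vartheta^j),\qquad\tilde r=Y-g_{\tilde\vartheta},\qquad\tilde\vartheta(0)=\vartheta_0 .
\end{equation}
The solution exists for all time, since the velocity of the outer weights grows at most linearly in those weights, and the other velocities are bounded in terms of them. Two properties will be essential. The path $(\tilde\vartheta,\tilde r)$ is independent of $(u_0^j)_j$, and it is unchanged when any $\xi_i$ is replaced by $-\xi_i$.

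We approximate $\tilde\vartheta$ by the explicit path
\[
\hat\vartheta=\vartheta_0+v-\tfrac12(\tr F)\,v_*,\qquad v=J^*\Pi\varrho .
\]
Here $v_*^j$ has $z$-component $s_jz_0^j/(\alpha\E s^2)$ and no other component. The term $v$ memorizes the labels, and the term with $v_*$ fits their mean. The path $\hat\vartheta$ is also independent of $(u_0^j)_j$. Below, $\norm\cdot_\bullet$ denotes either of $\norm\cdot_M$ and $\norm\cdot_\pi$.

\begin{lemma}\label{L:hat}
We have $\max_j|\hat\vartheta^j-\vartheta_0^j|\lesssim\alpha^{-1/2}$ and
\[
\norm{g_{\hat\vartheta}-(Y-\rho)}_M+\norm{g_{\hat\vartheta}+\tfrac12\tr F}_\pi\lesssim\eta .
\]
\end{lemma}

\begin{proof}
The vector $v^j=\frac1M\sum_k(\Pi\varrho)_kP_0\nabla\phi(\vartheta_0^j,x_k)$ and the number $\ell_{v^j}(x_i)$ are linear in $\varrho$. By \eqref{sizes}, both linear maps have Hilbert--Schmidt norm $\lesssim M^{-1}(Md+d^2)^{1/2}\lesssim\sqrt{d/M}$. So \eqref{HS}, \eqref{scales} and \eqref{sizes} give
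\begin{equation}\label{vsize}
|v^j|+|\ell_{v^j}(x_i)|\lesssim\alpha^{-1/2},\qquad|v_*^j|+|\ell_{v_*^j}(x_i)|\lesssim\alpha^{-1}.
\end{equation}
This proves the first claim.

Next expand $g_{\hat\vartheta}$ to second order around $\vartheta_0$, and estimate the terms in $\norm\cdot_\bullet$. The constant term satisfies $\norm{g_{\vartheta_0}}_\bullet\lesssim\alpha/\sqrt N$ by \eqref{MZ}. By \eqref{Dphi} and \eqref{vsize}, the third-order remainder and the second-order terms containing $v_*$ are $\lesssim\alpha^{-1/2}$. The remaining second-order term is
\[
\frac\alpha{2N}\sum_j\big[C_0^j\sigma''\ell_{v^j}^2+2v_c^j\sigma'\ell_{v^j}\big].
\]
Changing the sign of $C_0^j$ changes the sign of $\ell_{v^j}$, and leaves $\Pi$, $v_c^j$ and the other neurons unchanged. It therefore changes the sign of the $j$th summand only. Conditionally on everything except these signs, \eqref{MZ} bounds this term by $\lesssim N^{-1/2}$. Thus
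\begin{equation}\label{lin}
\norm{g_{\hat\vartheta}-Jv+\tfrac12(\tr F)Jv_*}_\bullet\lesssim\varepsilon .
\end{equation}

The function $Jv_*$ is an average of $N$ independent terms. With $\varsigma=|\bar x|/\sqrt d$, Gaussian integration by parts shows that its mean at $x$ is
\[
\frac{\varsigma^2\,\E[s_1C_0^1\sigma''(\varsigma G+B_0^1)]}{\E s^2},
\]
which equals one when $\varsigma=1$. Every $L^n$ norm of $\varsigma-1$, under $\pi$ or under the empirical measure, is $\lesssim d^{-1/2}$. So \eqref{MZ} gives $\norm{Jv_*-1}_\bullet\lesssim\varepsilon$.

On the training set $Jv=A\Pi\varrho$. By Lemma \ref{L:spec} and \eqref{rhoid}, $\norm{Jv-(y-q_F-\rho)}_M\lesssim\eta$. Since $Y=y-q_F-\frac12\tr F$, the claim for $\norm\cdot_M$ follows from \eqref{lin}.

It remains to show that $\norm{Jv}_\pi\lesssim\varepsilon$. Since $\norm{A\Pi}\lesssim1/T$, every $a\in\R^M$ satisfies
\[
\norm{JJ^*\Pi a}_M\lesssim T^{-1}\norm a_M,\qquad\norm{J^*\Pi a}\lesssim T^{-1/2}\norm a_M .
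\]
By Lemma \ref{L:test}, the map $\mathcal T=\Pa JJ^*\Pi$ satisfies $\norm{\mathcal Ta}_\pi\lesssim T^{-1}\norm a_M$. Its rank is at most $d+1$, so $\norm{\mathcal T}_{\HS}\lesssim T^{-1}\sqrt{d/M}$. Hence $\norm{\Pa Jv}_\pi\lesssim\varepsilon$ by \eqref{HS}. The non-affine part of $Jv$ has norm at most $K\varepsilon\norm v\lesssim\varepsilon$, by Lemma \ref{L:test} and \eqref{vsize}.
\end{proof}

\begin{lemma}\label{L:null}
We have $\max_j|\tilde\vartheta^j-\theta_0^j|\lesssim\eta$ and $\sup_I\norm{\tilde\vartheta-\hat\vartheta}^2+\int_I\norm{\tilde r-\rho}_M^2\lesssim T\eta^2$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{L:stab} to \eqref{null}, with $P=P_0$, $\bar\theta=\hat\vartheta$ and $\bar r=\Pi\rho$. Lemmas \ref{L:spec} and \ref{L:hat} give the hypotheses on $\bar\theta$ and $\bar r$, and $\norm{e'}_M\lesssim\eta$. The other error is
\[
e^j=P_0\big(\nabla V_{\Pi\rho}(\vartheta_0^j)-\nabla V_{\Pi\rho}(\hat\vartheta^j)\big)-\tfrac12(\tr\dot F)\,v_*^j .
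\]
By Lemmas \ref{L:pot} and \ref{L:spec}, $\norm{P_0\nabla^2V_{\Pi\rho}P_0}\lesssim\eta$ on $\Omega\cap\{u=0\}$. Hence $|e^j|\lesssim\eta\alpha^{-1/2}+\alpha^{-1}\lesssim\eta\alpha^{-1/2}$, as required.
\end{proof}

\subsection{Restoring the Relevant Coordinates}

Define $\bar u^j=e^{s_j\Theta}u_0^j$. Then
\begin{equation}\label{ubar}
\dot{\bar u}^j=s_jR\,\bar u^j,\qquad|\bar u^j|\le\frac m{\sqrt\delta}\,|u_0^j|\lesssim\frac m{\sqrt\alpha}.
\end{equation}
The errors in the next two lemmas are proportional to $m$. This is what prevents the exponential growth from amplifying them to order one.

\begin{lemma}\label{L:u}
For $\vartheta\in\{\tilde\vartheta,\hat\vartheta\}$, we have $\norm{g_{\vartheta+\bar u}-g_\vartheta-\frac12\xi^\top F\xi}_\bullet\lesssim\eta\,m$.
\end{lemma}

\begin{proof}
Write $\vartheta^j=(c^j,b^j,(0,z^j))$ and expand in $\bar u$. The first-order term is
\[
\frac\alpha N\sum_jc^j\sigma'(z^j\cdot\bar x+b^j)\,\bar u^j\cdot\xi .
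\]
Given the data and $\vartheta_0$, its summands are independent and centered, because $\vartheta$ does not depend on $(u_0^j)_j$. By \eqref{MZ} and \eqref{ubar}, its norm is $\lesssim m\sqrt{\alpha/N}$. The third-order remainder is $\lesssim m^3/\sqrt\alpha$.

The second-order term is
\[
\frac\alpha{2N}\sum_jc^j\sigma''(z^j\cdot\bar x+b^j)(\bar u^j\cdot\xi)^2 .
\]
Replacing $\vartheta$ by $\vartheta_0$ changes it by $\lesssim\eta m^2$, by Lemmas \ref{L:aff}, \ref{L:hat} and \ref{L:null}. It is then an average of $N$ independent terms, and by \eqref{MZ} it differs from its mean by $\lesssim m^2N^{-1/2}$. That mean is
\[
\frac\delta2\,\E\big[C_0^1\sigma''(\varsigma G+B_0^1)\,\xi^\top e^{2s_1\Theta}\xi\big],
\]
where $x$ is held fixed. It equals $\frac12\xi^\top F\xi$ when $\varsigma=1$, by \eqref{ode}, and in general differs from this by at most $Km^2|\xi|^2|\varsigma-1|$. Since $m\lesssim1$, the lemma follows.
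\end{proof}

\begin{lemma}\label{L:true}
Let $\hat\theta=\hat\vartheta+\bar u$. The solution of \eqref{flow2} satisfies
\[
\max_j|\theta^j-\theta_0^j|\lesssim\eta,\qquad\sup_I\norm{\theta-\hat\theta}^2+\int_I\norm{r-\rho}_M^2\lesssim T\eta^2 .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{L:stab} with $P=\mathrm{Id}$, the labels $y$, $\bar\theta=\tilde\vartheta+\bar u$ and $\bar r=\tilde r$. The hypotheses on $\bar\theta$ and $\bar r$ follow from Lemma \ref{L:null} and \eqref{ubar}. By Lemma \ref{L:u}, the error $e'=g_{\tilde\vartheta+\bar u}-g_{\tilde\vartheta}-\frac12\xi^\top F\xi$ satisfies $\norm{e'}_M\lesssim\eta m$. The other error is
\[
e^j=-\nabla_uV_{\tilde r}(\tilde\vartheta^j)+\int_0^1\big(s_jR-\nabla^2V_{\tilde r}(\tilde\vartheta^j+\iota\bar u^j)\big)\bar u^j\,d\iota .
\]
In the integral write $V_{\tilde r}=V_\rho+V_{\tilde r-\rho}$. By \eqref{Vrho} and the second bound in \eqref{Va}, the integral is $\lesssim(\eta+\norm{\tilde r-\rho}_M)\,m/\sqrt\alpha$.

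For the first term, write $\tilde\vartheta^j=(c^j,b^j,(0,z^j))$. Then
\[
\nabla_uV_{\tilde r}(\tilde\vartheta^j)=\frac1M\sum_i\tilde r_i\,c^j\sigma'(z^j\cdot\bar x_i+b^j)\,\xi_i .
\]
Multiplying the $\xi_i$ by independent uniform signs preserves the law of the data, by evenness. It also leaves $(\tilde\vartheta,\tilde r)$ unchanged. So \eqref{MZ}, applied to these signs, bounds this term by $\lesssim M^{-1/2}\norm{\tilde r}_M$. Moreover $M^{-1/2}\le\varepsilon d^{-1/2}\le\varepsilon m/\sqrt\alpha$, and $\norm\rho_M\lesssim1$.

Altogether $\sqrt\alpha\,|e^j|/m\lesssim\eta+\norm{\tilde r-\rho}_M$, and Lemma \ref{L:null} shows that the last hypothesis of Lemma \ref{L:stab} holds. Combining the conclusions of these two lemmas proves the claim.
\end{proof}

\subsection{Conclusion of the Proof}

Lemma \ref{L:true} bounds the third term in \eqref{main}. Lemmas \ref{L:hat} and \ref{L:u} give
\begin{equation}\label{hatout}
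\norm{y-g_{\hat\theta}-\rho}_M+\norm{g_{\hat\theta}-q_F}_\pi\lesssim\eta .
\end{equation}
Put $\Delta=\theta-\hat\theta$ and $\theta_\iota=\hat\theta+\iota\Delta$ for $\iota\in[0,1]$. By Lemmas \ref{L:hat} and \ref{L:true} and by \eqref{ubar}, we have $\norm\Delta\lesssim\sqrt T\eta$ and $\norm{\theta_\iota-\vartheta_0}\lesssim1$.

\emph{The training residual.} Fix $\tau\in I$. There is $\tau'\in I\cap[\tau-\eta T,\tau]$ with $\norm{r(\tau')-\rho(\tau')}_M\lesssim\sqrt\eta$. If $\tau\ge\eta T$, this follows from the integral bound in Lemma \ref{L:true}. Otherwise take $\tau'=0$ and use \eqref{hatout}, since $\hat\theta$ and $\theta$ agree at time zero. Now $\norm r_M$ is nonincreasing, and $\norm{\dot\rho}_M\lesssim1/T$ by Lemma \ref{L:ode}. At time $\tau$ we therefore have
\[
\norm r_M^2-\norm\rho_M^2\lesssim\sqrt\eta .
\]
On the other hand, \eqref{adjoint} and the first bound in \eqref{Vrho} give
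\[
|\ip{\rho,g_\theta-g_{\hat\theta}}_M|\lesssim\Big(\sqrt{\alpha d/M}+\sup_\iota\norm{\theta_\iota-\vartheta_0}\Big)\norm\Delta\lesssim\eta .
\]
With \eqref{hatout}, this yields $|\ip{\rho,r-\rho}_M|\lesssim\eta$. Hence
\begin{equation}\label{train}
\norm{r-\rho}_M^2=\norm r_M^2-\norm\rho_M^2-2\ip{\rho,r-\rho}_M\lesssim\sqrt\eta .
\end{equation}

\emph{New inputs.} Write
\[
g_\theta-g_{\hat\theta}=J_0\Delta+\mathcal R,\qquad\mathcal R=\int_0^1(Dg_{\theta_\iota}-Dg_{\vartheta_0})\Delta\,d\iota .
\]
By \eqref{Dphi}, the Cauchy--Schwarz inequality, Lemma \ref{L:aff} and the Gaussian fourth moment,
\[
\norm{\mathcal R}_{M,1}+\norm{\mathcal R}_\pi\le K\sup_\iota\norm{\theta_\iota-\vartheta_0}\,\norm\Delta\lesssim\eta .
\]
By \eqref{hatout} and \eqref{train}, $\norm{g_\theta-g_{\hat\theta}}_M\lesssim\eta^{1/4}$, and so $\norm{J_0\Delta}_{M,1}\lesssim\eta^{1/4}$. Lemma \ref{L:test} now gives $\norm{J_0\Delta}_\pi\lesssim\eta^{1/4}$. Using \eqref{hatout} again, we obtain $\norm{g_\theta-q_F}_\pi\lesssim\eta^{1/4}$.

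The left side of \eqref{main} is thus at most $\Gamma^K\eta^{1/4}\le\eta^{1/8}\le d^{-\chi}$ when $\chi$ is small enough. \qed

\section{Proof of Theorem \ref{T:thr}}\label{A:thr}

Since $\E[y\,q_S]=\frac12\tr(\Lambda S)$ and $\E q_S^2=\frac12\tr S^2$,
\begin{equation}\label{risk}
\frac12\norm{y-q_F}_\pi^2=\frac12\E y^2-\frac14\sum_l\big(\lambda_l^2-(\lambda_l-F_l)^2\big).
\end{equation}
Every term of the sum is nonnegative, by Lemma \ref{L:ode}. In view of Theorem \ref{T:dyn}, it remains to analyze \eqref{ode} and to check the condition on $m$. By oddness we may suppose in this analysis that $\lambda=\lambda_1\ge\lambda_l\ge0$ for all $l$. Put $\beta_d=M_*/M$ and $\Theta^0(\tau)=\lambda(1-e^{-\nu\tau})/\nu$. By Lemma \ref{L:ode},
\begin{equation}\label{mbound}
\nu\Theta_*=\lambda\beta_d,\qquad\Theta_1\le\int_0^\tau\norm R\le\Theta^0,\qquad m\le e^{\bar s(\Theta^0-\Theta_*)} .
\end{equation}

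We record two facts. First, if $\beta>0$, then $1/\nu=O(\log d)$ and $\nu T=\chi\log d$. Thus $\norm{\rho(T)}_M=O(d^{-\chi})$ in probability. This gives the claims on $L_M$ once Theorem \ref{T:dyn} is known to apply at time $T$.

Second, along any sequence of times,
\begin{equation}\label{fact}
\beta<1\ \text{ and }\ R_1\to0\qquad\text{imply}\qquad F_1\to\lambda(1-\beta).
\end{equation}
Indeed, $F_1=\lambda-\nu\Theta_1-R_1\ge\lambda(1-\beta)-o(1)$ stays away from zero. So $\Theta_1/\Theta_*\to1$, and $\nu\Theta_1\to\lambda\beta$.

\emph{Case 1.} Here $\Theta^0\le\lambda/\nu=\Theta_*/\beta_d$, so $m\le d^{o(1)}$ at all times by \eqref{mbound}. Suppose that $F_l\ge\epsilon>0$ along some subsequence of dimensions and times. Then $\Theta_l/\Theta_*\to1$, and
\[
R_l\le\lambda-\lambda\beta_d(1-o(1))-\epsilon<0
\]
for large $d$. This contradicts Lemma \ref{L:ode}. So $\sup_\tau\norm F\to0$, and the claims follow.

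\emph{Case 2.} Fix $\chi'\in(0,\chi]$ with $(1+\chi')\beta<1$. Define $\tau_1$ by $\Theta^0(\tau_1)=(1+\chi')\Theta_*$. Then $e^{-\nu\tau_1}=1-(1+\chi')\beta_d$ stays away from zero. Hence $\tau_1$ is of order $\log d$ and $\nu\tau_1=O(1)$, so $\tau_1\le T$. By \eqref{mbound}, $m(\tau_1)\le\delta^{-\chi'/2}\le d^\chi$.

We claim that $R_1(\tau_1)\to0$. Fix $\epsilon\in(0,1)$ and define $\tau_0$ by $\Theta^0(\tau_0)=(1-\epsilon)\Theta_*$. On $[0,\tau_0]$ we have $F_1\le\bar s\delta e^{2\bar s\Theta^0}\le\bar s\delta^\epsilon$. Since
\[
\frac d{d\tau}(\Theta^0-\Theta_1)=-\nu(\Theta^0-\Theta_1)+F_1,
\]
it follows that $\Theta_1(\tau_0)\ge(1-\epsilon)\Theta_*-o(1)$. Also $\tau_1-\tau_0\ge\chi'\Theta_*/\lambda$. As $R_1$ is nonincreasing,
\[
R_1(\tau_1)\le\frac{\Theta_1(\tau_1)-\Theta_1(\tau_0)}{\tau_1-\tau_0}\le\frac{\lambda(\epsilon+o(1))}{\chi'} .
\]
This proves the claim, because $\epsilon$ is arbitrary. Now \eqref{fact} and \eqref{risk} give the result with $t_1=\alpha\tau_1$.

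\emph{Case 3.} Here $F=(F_1/\lambda)\Lambda$ and $\norm R=R_1$. So $m=e^{\bar s(\Theta_1-\Theta_*)}\le d^{o(1)}$ at all times, and Theorem \ref{T:dyn} applies at $T$. If $\beta\ge1$, then $F(T)\to0$ by case 1. If $\beta<1$, we use
\[
R_1(T)\le\min\{\lambda e^{-\nu T},\ \Theta_1(T)/T\}\to0,
\]
which holds because either $\nu T=\chi\log d$ or $T=d^\chi$. By \eqref{fact}, $F(T)\to(1-\beta)\Lambda$. Together with \eqref{risk}, this proves \eqref{final}. \qed

\end{document}
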